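# THE SPEED LIMITS OF MEMORYLESS WORD-OF-MOUTH LEARNING

Claude

*Autonomous unpublished manuscript*

*This paper asks how well any decision rule can perform in Ellison and Fudenberg's two-product model of word-of-mouth learning with common shocks. A continuum of agents follows one time-invariant rule, which uses only the current experience of the agent and of $N$ others. The smallest attainable worst-case loss over $T$ periods grows like $T$ for $N\le2$, like $T^{2/3}$ for $N=3$ or $4$, like $T^{3/5}$ for $N=5$, and like $T^{1/2}$ for $N\ge6$. Six conversations are thus necessary and sufficient to match the rate of a planner who sees all past payoffs. If agents also observe market shares, respond to them in a Lipschitz way, and never adopt a product missing from their sample, the best exponent is $2-\sqrt2$ for $N=1$ and $1/2$ for $N\ge2$.*

## I. INTRODUCTION

A population can retain information that each of its members has forgotten. Market shares carry a trace of past payoffs, and consumers who copy one another act on that trace. Ellison and Fudenberg [1995] showed that this can be enough to select the better of two products, even when common shocks sometimes make the worse one look good to everyone. Their agents consult $N$ others and pick the product with the higher average reported payoff. Whether this succeeds depends on a balance between the sample size, the degree of inertia, and the size of the shocks. It tends to succeed when $N$ is small.

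This paper determines how much could be gained by replacing their rule with any other. I keep their payoffs and their sampling process. Agents may use an arbitrary randomized function of what they currently observe, but they have no memory, and their common rule cannot depend on the date, the horizon, or the unknown parameters. A rule is judged by the expected payoff that the population forgoes over $T$ periods in the least favorable environment. The table gives the smallest $\rho$ for which some rule keeps this loss of order $T^\rho$.

| Number of others sampled | 1 | 2 | 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|---|---|
| Sample only | $1$ | $1$ | $2/3$ | $2/3$ | $3/5$ | $1/2$ |
| Sample and market share | $2-\sqrt2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

The main conclusion, established in Sections IV and V, is that learning quickly takes more communication than learning eventually. With three, four, or five conversations the population can learn, but every rule is polynomially slower than a planner with the complete payoff history. With six, an explicit rule attains the planner's rate. The lower bounds in the first row hold even when the idiosyncratic noise is known exactly and the size of the common shock is known to lie in an arbitrarily short interval.

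The number six comes from counting the zeros of a polynomial. Fluctuations drag down the share of an unpopular product, so a slightly better product that starts badly is slow to recover. Offsetting the drag requires a force that points toward the interior at both extremes of market share. That force must vanish to third order at each extreme, or it would keep inferior products alive, and it must change sign in between. It therefore has seven zeros, whereas an agent who consults $N$ others can only generate dynamics of degree $N+1$.

Section VI considers popularity weighting, as in Ellison and Fudenberg [1993, 1995], and proves the second row. That row concerns rules that respond to the market share in a Lipschitz way and never select a product absent from the sample. Its first entry also uses uncertainty about the level and variance of payoffs. Since $2-\sqrt2\approx0.586$, one conversation combined with exact knowledge of market shares is better than five conversations and worse than six.

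Previous work has obtained robust performance in other ways. Schlag [1998] introduced imitation in proportion to payoff differences, on which my constructions build. Celis, Krafft, and Vishnoi [2017] give the closest finite-horizon guarantee for imitation under common shocks. They bound the average loss by a multiple of a fixed sensitivity parameter, so for any one rule their bound on total loss is linear in $T$. Oyarzun and Ruf [2014] obtain almost sure efficiency by letting the imitation rate fall with the date. Fudenberg and Harris [1992] and Mertikopoulos and Viossat [2016] study how aggregate noise distorts selection in continuous time. None of these papers determines how the best attainable rate depends on the sample size.

Several techniques are borrowed. Denisov and Walton [2020] study a bandit algorithm whose steps are proportional to the square of a choice probability, using its reciprocal as a Lyapunov function. I use both ideas, which belong to the tradition of Lamperti [1960]. D'Archivio and Vacus [2024] exploit the bounded degree of sampling dynamics to prove lower bounds for a different problem, the spreading of one informed agent's opinion. The use of entire functions in Lemma 3 is modeled on Cramér [1936].

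## II. THE MODEL

A continuum of agents chooses between products $f$ and $g$ at dates $t=0,1,\ldots$. The share using $g$ is $x_t$, and $x_0\in(0,1)$ is fixed. An agent's payoff at date $t$ is normal with variance $\sigma^2$. Its mean is $\mu+\theta_t/2$ if she uses $g$ and $\mu-\theta_t/2$ if she uses $f$. The idiosyncratic terms are independent. The common shocks $\theta_t$ are i.i.d., equal to $\theta$ with probability $p$ and to $-\theta$ otherwise. An *environment* is a list $(p,\theta,\mu,\sigma)$ with
$$0<p<1,\qquad 0<\theta\le1,\qquad |\mu|\le1,\qquad 0<\sigma\le1 .$$

At each date an agent observes her own product and payoff and those of $N\ge1$ others drawn at random. Her *sample* consists of these $n=N+1$ observations. A *rule* is a measurable function from samples to the probability of using $g$ at the next date. It may treat the agent's own experience specially, build in inertia, or ignore some reports. A rule is *must-see* if it never selects a product absent from the sample.

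With the usual convention that idiosyncratic randomness averages out, $x_{t+1}=H(x_t;\theta_t)$, where
$$H(x;z)=\sum_{k=0}^n\binom nk q_k(z)\,x^k(1-x)^{n-k}.\tag{1}$$
Here $q_k(z)$ is the probability of choosing $g$, given that the shock is $z$ and that $k$ of the $n$ observations concern $g$.

The inferior product has share $1-x_t$ if $p>1/2$ and $x_t$ if $p<1/2$. The expected loss relative to universal use of the superior product is
$$L_T=|2p-1|\,\theta\sum_{t<T}E[\text{share of the inferior product at date }t].$$
The *worst-case loss* $W_T$ of a rule is the supremum of $L_T$ over environments.

Throughout, $u=1-x$ and $w=x(1-x)$. The letters $c$ and $C$ denote positive constants that may depend on the rule and on $x_0$, but not on $T$. For a function $V$, write
$$\mathcal LV(x)=E[V(x_{t+1})-V(x_t)\mid x_t=x].$$

## III. LOCK-IN AND SLOW RECOVERY: A LOCAL ANALYSIS

The lower bounds rest on two facts about behavior near an endpoint. Neither depends on the form of (1), so this section considers any continuous maps $H_+,H_-:[0,1]\to[0,1]$, applied with probabilities $p$ and $1-p$. Write $D_\pm(x)=H_\pm(x)-x$.

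Say that the pair *learns* if, for every $p\ne1/2$,
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}E[\text{share of the inferior product at date }t]=0 .$$
If the pair $H(\cdot\,;\pm\theta)$ fails to learn, then in some fixed environment $L_T\ge cT$ for all large $T$. Exchanging the names of the products replaces $H_\pm(x)$ by $1-H_\mp(1-x)$ and preserves learning. Each statement about the endpoint $0$ therefore has a counterpart at $1$.

**LEMMA 1.** *Suppose that the pair learns.*

*(a) For every $\epsilon>0$, some finite string of shocks carries $x_0$ into $[0,\epsilon)$.*

*(b) $H_+(0)=H_-(0)=0$.*

*Suppose also that $H_\pm>0$ on $(0,1]$.*

*(c) If $H_\pm(x)=\gamma_\pm x+o(x)$ near $0$, then $\gamma_+\gamma_-=1$.*

*(d) If $D_\pm(x)=b_\pm x^k+o(x^k)$ near $0$, with $k\ge2$, then $b_++b_-=0$.*

Part (c) is the logarithmic drift criterion of Ellison and Fudenberg [1995, Lemma 1], applied with $p$ close to $1/2$. The next lemma concerns the situation that their criterion leaves open, in which the steps are of smaller order than $x$.

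**LEMMA 2.** *Suppose that the pair learns. Let $0<\epsilon<1/4$, and let $a$ be a function on $[0,2\epsilon]$ with Lipschitz constant $1/2$, with $a(0)=0$ and $a>0$ elsewhere. Suppose that*
$$D_++D_-\le0\quad\text{and}\quad a/2\le|D_\pm|\le a\qquad\text{on }[0,\epsilon],$$
*and that for some $\beta,C_0>0$ and all small $r>0$,*
$$Y(r)\equiv\int_r^{2\epsilon}\frac{d\xi}{a(\xi)}\le C_0r^{-\beta}.$$
*Then for every large $T$ there is a $p>1/2$ such that*
$$(2p-1)\sum_{t<T}E(1-x_t)\ge c\,T^{(\beta+1)/(2\beta+1)}.$$

*Remark.* Both lemmas are proved in Appendix 1. To see where the exponent comes from, take steps of size $x^{\beta+1}$ and let $g$ have a small advantage $\delta=2p-1$. The advantage raises $\log x$ by about $\delta x^\beta$ per period, while the fluctuations lower it by about $x^{2\beta}$. After a bad start the share therefore hovers around $\delta^{1/\beta}$, where its expectation grows by only $\delta^{2+1/\beta}$ per period. The worst case is the $\delta$ for which recovery takes the whole horizon.

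## IV. THE COST OF LIMITED COMMUNICATION

When $\theta/\sigma$ is known, it may be possible to tune a rule so that $\gamma_+\gamma_-=1$ with $\gamma_-<1<\gamma_+$. This is the condition that defines Ellison and Fudenberg's uniformly optimal sample size. No rule can maintain such a balance over an interval of values of $\theta$.

**LEMMA 3.** *Fix $\mu$, $\sigma$, and an interval $I\subset(0,1]$ of positive length. If the pair $H_\pm=H(\cdot\,;\pm\theta)$ learns for every $\theta\in I$, then for these $\theta$ the polynomials $D_\pm$ are divisible by $x^2(1-x)^2$.*

*Proof.* Lemma 1(b) and its counterpart at $1$ give $q_0(\pm\theta)=0$ and $q_n(\pm\theta)=1$. Hence $H_\pm(x)\ge x^n$ and $1-H_\pm(x)\ge(1-x)^n$, so parts (c) and (d) of Lemma 1 are available at both endpoints. The slope of $H_\pm$ at $0$ is $\gamma(\pm\theta)$, where $\gamma(z)=nq_1(z)$. Thus $\gamma(z)\gamma(-z)=1$ on $I$.

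List the payoffs in a sample with one $g$-user so that hers comes first. Then
$$\gamma(z)=\frac{n}{(2\pi\sigma^2)^{n/2}}\int_{\mathbb R^n}h(y)\exp\Big(-\frac1{2\sigma^2}\sum_j(y_j-\mu-zv_j)^2\Big)\,dy,$$
where $v=(\frac12,-\frac12,\ldots,-\frac12)$, and $h(y)\in[0,1]$ is the rule averaged over her possible positions. For complex $z$, the modulus of the exponential is its value at $\operatorname{Re}z$ multiplied by $\exp(n(\operatorname{Im}z)^2/8\sigma^2)$. So $\gamma$ is entire, and $|\gamma(z)|\le n\exp(n|z|^2/8\sigma^2)$.

By the identity theorem, $\gamma(z)\gamma(-z)=1$ on all of $\mathbb C$. In particular $\gamma$ has no zeros. By Hadamard's theorem, an entire function of order at most two with no zeros is $e^P$ for a polynomial $P$ of degree at most two [Stein and Shakarchi 2003, Chapter 5]. On the real line $0\le\gamma\le n$, and hence also $\gamma(z)=1/\gamma(-z)\ge1/n$. So $\log\gamma=\operatorname{Re}P$ is a bounded polynomial there, and is constant. It follows that $\gamma\equiv1$.

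Thus $D_\pm$ vanish to second order at $0$. Exchanging the products gives the same at $1$. QED

For the rule that picks the higher average payoff, $\gamma$ is strictly increasing. Its worst-case loss is therefore linear at every sample size and every degree of inertia. For general rules, define
$$\rho_1=\rho_2=1,\qquad\rho_3=\rho_4=\tfrac23,\qquad\rho_5=\tfrac35,\qquad\rho_N=\tfrac12\quad(N\ge6).$$

**THEOREM 1.** *Every rule with sample size $N$ has $W_T\ge cT^{\rho_N}$ for all large $T$. This remains true if $\mu$ and $\sigma$ are fixed and $\theta$ is confined to any interval $I\subset(0,1]$ of positive length.*

*Proof.* We may assume that the pair learns for every $\theta\in I$, since otherwise the loss is linear. Fix $\theta\in I$. The polynomials $D_\pm$ have degree at most $n$, and by Lemma 1(a) they are not both zero. If $N\le2$, this contradicts Lemma 3.

Suppose that $3\le N\le5$. Let $k_0$ be the smaller of the orders to which $D_+$ and $D_-$ vanish at $0$, and define $k_1$ similarly at $1$. Both are at least two. By Lemma 1(d),
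$$D_\pm(x)=\pm bx^{k_0}+O(x^{k_0+1})\qquad\text{with }b\ne0,$$
and likewise at $1$. The sum $M=D_++D_-$ therefore vanishes to order at least $k_0+1$ at $0$ and at least $k_1+1$ at $1$. There are two cases.

(i) If $M\equiv0$, then $D_+=-D_-$ is a nonzero polynomial, so $k_0+k_1\le n$. After exchanging the products if necessary, $k_0\le\lfloor n/2\rfloor$.

(ii) If $M\not\equiv0$, then $k_0+k_1+2\le n\le6$. This forces $n=6$, $k_0=k_1=2$, and $M=mx^3(1-x)^3$ for a constant $m\neq0$. Exchanging the products reverses the sign of $m$, so we may take $m<0$.

In both cases $M\le0$ on $[0,1]$. Lemma 2 applies for small $\epsilon$, with $a(x)=\frac32|b|x^{k_0}$ and $\beta=k_0-1$, and gives a loss of at least $cT^{k_0/(2k_0-1)}$. For $N=3$ or $4$ we have $k_0=2$, and the exponent is $2/3$. For $N=5$ we have $k_0\le3$, and it is at least $3/5$.

The bound for $N\ge6$ is the standard statistical one. Let $\delta=1/(4\sqrt T)$, and compare $p=(1+\delta)/2$ with $p=(1-\delta)/2$. The relative entropy between the two laws of the first $T$ shocks is
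$$T\delta\log\frac{1+\delta}{1-\delta}\le4T\delta^2=\tfrac14 .$$
By Pinsker's inequality, their total variation distance is less than $1/2$. Since $x_t$ is a function of past shocks with values in $[0,1]$, the expected shares of the inferior product in the two environments sum to at least $1/2$ at each date $t<T$. The two losses therefore sum to at least $\theta\sqrt T/8$. QED

The last argument applies equally to a planner who sees all past shocks and chooses $x_t$ freely.

## V. RULES THAT ATTAIN THE BOUNDS

The rules below are small perturbations of copying a random member of the sample, which by itself leaves market shares unchanged.

Give a payoff $y$ the *score* $\Phi(y)$, where $\Phi$ is the standard normal distribution function. Let $G_t$ and $F_t$ be the mean scores of $g$ and $f$ at date $t$, and let $\psi_t=G_t-F_t$. Then $\psi_t=\pm\psi$ according to the sign of $\theta_t$, where
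$$\psi=\Phi\Big(\frac{\mu+\theta/2}{\sqrt{1+\sigma^2}}\Big)-\Phi\Big(\frac{\mu-\theta/2}{\sqrt{1+\sigma^2}}\Big)\ge\frac{\Phi'(3/2)}{\sqrt2}\,\theta\ge\frac\theta{11}.\tag{2}$$

Let $d_1$ be the score of the first $g$-user in the sample minus that of the first $f$-user. Define $d_2$ in the same way from the second user of each product. Given the shock and the products in the sample, these differences are independent with mean $\psi_t$. Set $\kappa=1/20$.

An agent who uses $n$ observations, of which $k$ concern $g$, chooses $g$ with probability $k/n+e_k$. All adjustments $e_k$ not mentioned below are zero.

*Three conversations.* Take $n=4$ and $e_2=\kappa d_1/6$. Payoffs then matter only when the sample is evenly split, and (1) becomes $x_{t+1}=x_t+\kappa\psi_tw_t^2$.

*Five conversations.* Take $n=6$ and $e_3=\kappa d_1/20$. Then $x_{t+1}=x_t+\kappa\psi_tw_t^3$.

*Six conversations.* Toss a fair coin. On heads, use only the first four observations, with $e_2=\kappa d_1/3$. On tails, use all seven, with $e_3=-e_4=2\kappa^2d_1d_2/35$. Since $\binom73=\binom74=35$,
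$$x_{t+1}=x_t+\kappa\psi_tw_t^2+\kappa^2\psi_t^2w_t^3(1-2x_t).\tag{3}$$

In the last rule, an agent facing a four-to-three split leans toward the minority when her two comparisons agree, whichever product they favor. Agreement indicates a large common shock, and large shocks are what cause the drag on an unpopular product. The size of the adjustment makes (3) the second-order Taylor approximation to the flow of $\dot x=w^2$ over time $\kappa\psi_t$. Under the exact flow, the market share would be a function of the sum of past score differences.

**LEMMA 4.** *Let $\psi_t$ be i.i.d. in $[-1,1]$ with mean $\Delta>0$.*

*(a) If $x_{t+1}=x_t+\kappa\psi_tw_t^{\beta+1}$ with $1\le\beta\le1+\sqrt2$, then*
$$\Delta\sum_{t<T}E(1-x_t)\le CT^{(\beta+1)/(2\beta+1)}.$$

*(b) If $x_t$ follows (3), then $\sum_{t\ge0}E(1-x_t)^2\le C/\Delta^2$.*

*The constants depend only on $x_0$ and $\beta$. In both cases $x_t\to1$ almost surely.*

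The proof is in Appendix 2.

**THEOREM 2.** *For every $N$ there is a must-see rule with $W_T\le CT^{\rho_N}$ for all $T$. For $N\ge3$, the share of the superior product under this rule converges to one almost surely whenever $p\ne1/2$.*

*Proof.* The case $N\le2$ is trivial. Extra reports can be ignored, so it is enough to consider the three rules above. They treat the products symmetrically, so take $p>1/2$ and $\Delta=(2p-1)\psi$. By (2), $L_T\le11\Delta\sum_{t<T}E(1-x_t)$.

Lemma 4(a) with $\beta=1$ and $\beta=2$ gives the exponents $2/3$ and $3/5$. For six conversations, Lemma 4(b) and the Cauchy–Schwarz inequality give
$$L_T\le11\Delta\,(T\cdot C/\Delta^2)^{1/2}=11\sqrt{CT}.$$
The convergence claim is part of Lemma 4. QED

Normality plays no role in Lemma 4. If payoffs lie in $[0,1]$ and serve as their own scores, the same upper bounds hold uniformly over all i.i.d. common shocks and all distributions of conditionally independent individual payoffs.

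## VI. POPULARITY WEIGHTING

Now let the rule depend on $x_t$ as well as on the sample. Equation (1) still holds, but the coefficients $q_k$ depend on $x$. Call the rule *regular* if they are Lipschitz in $x$, uniformly over compact sets of $(z,\mu,\sigma)$ with $\sigma>0$. The popularity-weighting rules of Ellison and Fudenberg [1995, Section VI] are regular and must-see.

The dynamics need no longer be polynomial, so even one conversation permits steps of size $x^{\beta+1}$ for any real $\beta\ge1$. Raising $\beta$ shortens the recovery from a bad start, for which the loss exponent is $(\beta+1)/(2\beta+1)$. It also slows the elimination of a clearly inferior product, for which the exponent is $1-1/\beta$. The two are equal at $\beta=1+\sqrt2$. The next theorem shows that no regular must-see rule does better.

**THEOREM 3.** *Consider regular must-see rules that may depend on the market share, with $W_T$ taken over all the environments of Section II.*

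*(a) If $N=1$, every such rule has $\limsup_TW_T/T^{2-\sqrt2}>0$, and some such rule has $W_T\le CT^{2-\sqrt2}$ for all $T$.*

*(b) If $N\ge2$, every such rule has $W_T\ge c\sqrt T$, and some such rule has $W_T\le C\sqrt T$.*

*Proof.* Put $\rho=2-\sqrt2$ and $\beta=1+\sqrt2$, so that
$$\beta=\frac1{1-\rho},\qquad\rho=\frac{\beta+1}{2\beta+1}.$$

For the upper bound in (a), let an agent who sees both products choose $g$ with probability $(1+\kappa w^\beta d_1)/2$. Then $x_{t+1}=x_t+\kappa\psi_tw_t^{\beta+1}$, and (2) and Lemma 4(a) apply.

For the lower bound we may suppose that $W_T\le CT^\rho$ for all $T$, since otherwise the limit superior is infinite. The pair $H_\pm$ then learns for all $(\theta,\mu,\sigma)$. The must-see property gives
$$H(x;z)=x+wS(x;z)\ge x^2,\qquad S(x;z)=E\,s_x(y,y'),$$
where $y$ and $y'$ are independent payoffs to $g$ and $f$ under shock $z$, and $|s_x|\le1$. Restrict attention to $\sigma\in[\frac12,1]$, so that $S$ has a single Lipschitz constant $K$ in $x$.

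*Step 1: near zero, $S(x;0)=0$.* The slopes $\gamma_\pm=1+S(0;\pm\theta)$ are at most $2$, so by Lemma 1(c) they are at least $1/2$. Almost everywhere, $|H_\pm'(x)-\gamma_\pm|\le(2K+2)x$. Both maps are therefore nondecreasing on $[0,\epsilon_0]$, where $\epsilon_0=1/(4K+4)$.

Let $\bar x=\min(\epsilon_0^2,x_0)$, and fix $x\in(0,\bar x)$. If $S(x;\theta)$ and $S(x;-\theta)$ are both nonnegative, then $[x,1]$ is invariant, by monotonicity below $\epsilon_0$ and by the bound $H_\pm(\xi)\ge\xi^2$ above it. This contradicts Lemma 1(a). If both are nonpositive, then $[0,x]$ is invariant and is reached with positive probability, which contradicts learning for $p>1/2$.

Hence
$$S(x;\theta)\,S(x;-\theta)<0.\tag{4}$$
Since $S$ is continuous in $z$, letting $\theta\to0$ gives $S(x;0)=0$ for all $\mu\in[-1,1]$ and $\sigma\in[\frac12,1]$.

*Step 2: near zero, $S$ is odd in $z$.* When $z=0$, the payoffs $y$ and $y'$ are i.i.d. normal. The natural statistic of an exponential family is complete when the natural parameter set has nonempty interior [Lehmann and Romano 2005, Theorem 4.3.1]. Here that statistic is $(y+y',\,y^2+y'^2)$, which determines the unordered pair of payoffs.

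The sum $s_x(y,y')+s_x(y',y)$ is a bounded function of this statistic, and by Step 1 it has mean zero for all these $\mu$ and $\sigma$. It therefore vanishes almost everywhere. Reversing $z$ exchanges the laws of $y$ and $y'$, so $S(x;-z)=-S(x;z)$ for $0<x<\bar x$. By continuity this also holds at $x=0$.

*Step 3: the steps cannot be too small.* Fix $\theta=\sigma=1$ and $\mu=0$. Now $1=\gamma_+\gamma_-=1-S(0;1)^2$, so $S(0;1)=0$. Let $a(x)=w|S(x;1)|$. It is positive on $(0,\bar x)$ by (4), and $|a'(x)|\le2Kx$ almost everywhere. Choose $\epsilon$ with $2\epsilon<\bar x$ and $4K\epsilon\le1/2$. On $[0,2\epsilon]$ the function $a$ has Lipschitz constant $1/2$, and $D_++D_-=0$ and $|D_\pm|=a$.

It remains to check the condition on $Y$ in Lemma 2. Extend $Y$ by zero above $2\epsilon$. If $x_t\le2\epsilon$, then $a\ge a(x_t)/2$ on $[x_t-a(x_t),x_t]$, so $Y(x_{t+1})\le Y(x_t)+2$. If $x_t>2\epsilon$, then $Y(x_{t+1})\le Y(4\epsilon^2)$. Thus there is a constant $C_1$ with $Y(x_t)\le C_1t$ along every path.

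When $p=1/4$, the loss is $\frac12\sum_{t<T}Ex_t\le CT^\rho$. So some path has $x_t\le2CT^{\rho-1}$ at some date $t<T$. Since $Y$ is nonincreasing, $Y(2CT^{-1/\beta})\le C_1T$ for every $T$. This implies $Y(r)\le C_0r^{-\beta}$ for small $r$. Lemma 2 now gives $W_T\ge cT^\rho$ for all large $T$, which proves (a).

The lower bound in (b) is the statistical bound in the proof of Theorem 1. For the upper bound, write $A,A'$ for the scores of $g$-users and $B,B'$ for those of $f$-users in a sample of three. Let the agent choose $g$ with probability
$$\tfrac13+\tfrac x3(A-B)\big[\tfrac\kappa2-\kappa^2w(1-2x)B'\big]\qquad\text{if one observation concerns }g,$$
$$\tfrac23+\tfrac u3(A-B)\big[\tfrac\kappa2+\kappa^2w(1-2x)A'\big]\qquad\text{if two do.}$$
These samples have probabilities $3xu^2$ and $3x^2u$. The change in the share is therefore
$$\kappa\psi_tw^2+\kappa^2w^3(1-2x)\,\psi_t(G_t-F_t),$$
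which is (3). The rule is regular, and the proof of Theorem 2 applies. QED

## VII. CONCLUSION

Under the rule studied by Ellison and Fudenberg, efficiency tends to require that agents talk to few others. When the rule is chosen for its worst-case performance, additional conversations are valuable up to a definite point: six attain the planner's rate, and no smaller number does. Observing market shares reduces the number needed to two.

These results concern growth rates for two products, independent shocks, and a continuum of agents who follow one fixed rule. I have not optimized the constants, and the rankings need not hold at short horizons. The lower bounds do not cover populations in which agents follow persistently different rules, since the state would then have more than one dimension.

## APPENDIX 1: THE LOCAL ANALYSIS

*Proof of Lemma 1.* (a) Otherwise $x_t\ge\epsilon$ at all dates, which contradicts learning for $p<1/2$.

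(b) If $H_+(0)>0$, then $x+H_+(x)$ has a positive minimum $c$ on $[0,1]$. Hence $E(x_t+x_{t+1})\ge pc$ for all $t$, which contradicts learning for $p<1/2$. The argument for $H_-$ is the same.

Parts (c) and (d) follow by showing that neither of two situations can occur.

First, suppose that for some $p>1/2$ and $\lambda>0$ we have $\mathcal Lx^\lambda\le0$ on an interval $[0,\epsilon]$ with $\epsilon<1$. By optional stopping, the probability of ever leaving this interval from a point $x$ in it is at most $(x/\epsilon)^\lambda$. By (a), there is then positive probability that the state enters the interval and stays forever. This contradicts learning.

Second, suppose that for some $p<1/2$ there is a continuous $V\ge0$ on $(0,1]$ such that $\mathcal LV$ has a negative limit at $0$. Since $H_\pm>0$, the function $\mathcal LV$ is continuous on $(0,1]$, so $\mathcal LV(x)\le-c+Cx$. Summing gives
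$$0\le EV(x_T)\le V(x_0)-cT+C\sum_{t<T}Ex_t,$$
which also contradicts learning.

(c) If $\gamma_+\gamma_-<1$, choose $\gamma_\pm'>\gamma_\pm$ with $\gamma_+'\gamma_-'<1$. For $p$ slightly above $1/2$ we have $p\log\gamma_+'+(1-p)\log\gamma_-'<0$, and hence $p(\gamma_+')^\lambda+(1-p)(\gamma_-')^\lambda<1$ for small $\lambda>0$. This gives the first situation. If $\gamma_+\gamma_->1$, the second occurs with $V=-\log x$ and $p$ slightly below $1/2$.

(d) If $b_++b_-<0$, the first situation occurs with $\lambda=1$ and $p$ slightly above $1/2$. If $b_++b_->0$, take $V=x^{1-k}$. Then $\mathcal LV\to-(k-1)(pb_++(1-p)b_-)$ as $x\to0$, so the second occurs for $p$ slightly below $1/2$. QED

*Proof of Lemma 2.* Let $p=(1+\delta)/2$ with $\delta>0$ small, and let $D$ be the random step from $x\in[0,\epsilon]$. The hypotheses give
$$ED\le\delta a(x),\qquad ED^2\ge a(x)^2/4 .$$
Since $a(x)\le x/2$, the next state lies in $[0,2\epsilon]$.

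Set $r=\delta^{1/\beta}$ and $a_*=\delta r$. Define a concave function on $[0,2\epsilon]$ by $V(0)=0$ and
$$V'(x)=\exp\Big(40\,\delta\int_x^{2\epsilon}\frac{d\xi}{a(\xi)+a_*}\Big).$$
The integral is at most $Y(r)+r/a_*\le(C_0+1)/\delta$. Thus $1\le V'\le B$, where $B=e^{40(C_0+1)}$ does not depend on $\delta$.

Suppose that $a(x)\ge a_*$. For $|\xi-x|\le a(x)$ we have $a(x)/2\le a(\xi)\le3a(x)/2$. Hence $V'(\xi)\ge e^{-80\delta}V'(x)\ge V'(x)/2$, and
$$-V''(\xi)=\frac{40\,\delta V'(\xi)}{a(\xi)+a_*}\ge\frac{8\,\delta V'(x)}{a(x)}.$$
Taylor's theorem gives
$$\mathcal LV(x)\le V'(x)\,\delta a(x)-\frac12\cdot\frac{8\,\delta V'(x)}{a(x)}\cdot\frac{a(x)^2}4=0 .$$
If instead $a(x)<a_*$, concavity gives $\mathcal LV(x)\le B\delta a_*$. In either case $\mathcal LV\le B\delta^{2+1/\beta}$ on $[0,\epsilon]$.

Start the process at $x\le\epsilon/(4B)$, and stop it when it first exceeds $\epsilon$. Since $\xi\le V(\xi)\le B\xi$, the probability of stopping within $T$ periods is at most $(Bx+BT\delta^{2+1/\beta})/\epsilon$. This is at most $1/2$ when
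$$\delta=\Big(\frac{\epsilon}{4BT}\Big)^{\beta/(2\beta+1)},$$
which is small enough for the preceding estimates once $T$ is large.

By Lemma 1(a), a fixed string of $m$ shocks carries $x_0$ below $\epsilon/(4B)$. Its probability is at least $4^{-m}$ when $\delta\le1/2$. Therefore
$$\delta\sum_{t<T}E(1-x_t)\ge\delta\cdot4^{-m}\cdot\tfrac12(1-\epsilon)(T-m)\ge cT^{(\beta+1)/(2\beta+1)}$$
for all large $T$. QED

## APPENDIX 2: THE UPPER BOUNDS

This appendix proves Lemma 4. For a function $Z$ of the state, abbreviate $\sum_{t<T}EZ(x_t)$ to $\Sigma Z$, so that $\Sigma\mathcal LV=EV(x_T)-V(x_0)$. In both systems the step $D$ satisfies $|D|\le\frac12\min(x,u)$. The state thus stays in $(0,1)$, and all the expectations below are finite.

(a) Let $\rho=(\beta+1)/(2\beta+1)$ and $\eta=T^{\rho-1}$. The bound is trivial if $\Delta\le\eta$, so assume that $\Delta>\eta$. Dates with $u<\eta$ contribute at most $\eta T=T^\rho$ to $\Delta\Sigma u$.

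Consider next the dates with $u>1/2$. Since $Ex_T\le1$, we have $\kappa\Delta\,\Sigma w^{\beta+1}\le1$. Taylor's theorem gives
$$\mathcal Lx^{-\beta}\le-\beta\kappa\Delta u^{\beta+1}+Cx^{-\beta-2}w^{2\beta+2}\le-\beta\kappa\Delta u^{\beta+1}+Cw^\beta .$$
Summing, and using Hölder's inequality and $\Delta>\eta$,
$$\Delta\,\Sigma u^{\beta+1}\le C+C\,\Sigma w^\beta\le C+CT^{1/(\beta+1)}\Delta^{-\beta/(\beta+1)}\le CT^\rho .$$
These dates therefore contribute at most $CT^\rho$.

For the remaining dates, use the increasing concave function $U(u)=\int_0^u(\xi+\eta)^{-\beta}d\xi$. Concavity gives
$$-\mathcal LU\ge\kappa\Delta\,w^{\beta+1}(u+\eta)^{-\beta}.$$
The right side is always nonnegative, and it is at least $2^{-2\beta-1}\kappa\Delta u$ when $\eta\le u\le1/2$. So these dates contribute at most $C\,U(1)$. If $\beta=1$, then $U(1)\le\log(1+T)\le CT^\rho$. If $\beta>1$, then
$$U(1)\le\frac{\eta^{1-\beta}}{\beta-1}=\frac{T^{\beta(\beta-1)/(2\beta+1)}}{\beta-1}\le CT^\rho,$$
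because $\beta(\beta-1)\le\beta+1$ for $1\le\beta\le1+\sqrt2$. This proves the bound.

Finally, $x_t$ is a bounded submartingale and so converges. As $\rho<1$, its limit is $1$ almost surely.

(b) Here $D=\kappa\psi_tw^2\,[1+\kappa\psi_tw(u-x)]$, so $|D|\le w^2/19$. Let $V$ be one of the functions $1/(u+\Delta)$, $\log x$, and $1/x$, and let $\xi$ lie between $x$ and $x+D$.

Since $w\le\min(x,u)$, the quantity $V''(\xi)D^2$ equals $V''(x)\kappa^2\psi_t^2w^4$ multiplied by at most five factors of the form $(1+\tau)^{\pm1}$ with $|\tau|\le w/19$. Their product lies between $1-5w/19$ and $(1-5w/19)^{-1}$, and hence within $w/2$ of $1$. Writing $v=\kappa^2E\psi_t^2$, Taylor's theorem therefore gives
$$\mathcal LV=\kappa\Delta w^2V'+vw^3\Big[(u-x)V'+\tfrac12(1+\zeta)\,wV''\Big],\qquad|\zeta|\le w/2,\tag{5}$$
where derivatives are taken with respect to $x$. We apply (5) to the three functions in turn.

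For $V=1/(u+\Delta)$, the bracket equals
$$\frac1{(u+\Delta)^2}\Big[u-\frac{x\Delta}{u+\Delta}+\frac{\zeta w}{u+\Delta}\Big]\ge\frac1{(u+\Delta)^2}\Big[\frac u2-\frac\Delta{u+\Delta}\Big].$$
Using $w\le u+\Delta$, $\kappa\ge2v$, and $\Delta\le1$,
$$\mathcal LV\ge\frac{w^2}{(u+\Delta)^2}\Big[(\kappa-v)\Delta+\frac{vxu^2}2\Big]\ge vxw^2\,\frac{\Delta^2+u^2}{2(u+\Delta)^2}\ge\frac{vxw^2}4 .$$
Since $0<V\le1/\Delta$, it follows that
$$v\,\Sigma xw^2\le4/\Delta.\tag{6}$$

For $V=\log x$, the bracket equals $(u/2-x-\zeta u/2)/x$, which is at least $(\frac12-2x)/x$. Hence $\mathcal LV\ge\frac12vuw^2-2vxw^2$. Since $V\le0$, (6) gives
$$v\,\Sigma uw^2\le2\log(1/x_0)+16/\Delta.\tag{7}$$

For $V=1/x$, the bracket equals $(x+\zeta u)/x^2$, which is at most $2/x$. Hence $\mathcal LV\le-\kappa\Delta u^2+2vuw^2$. Since $V\ge0$, (7) gives
$$\kappa\Delta\,\Sigma u^2\le\frac1{x_0}+4\log\frac1{x_0}+\frac{32}\Delta .$$

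This holds for every $T$, so $\sum_{t\ge0}Eu_t^2\le C/\Delta^2$. In particular $\sum_tu_t^2$ is almost surely finite, and $x_t\to1$. QED

## REFERENCES

Celis, L. Elisa, Peter M. Krafft, and Nisheeth K. Vishnoi, "A Distributed Learning Dynamics in Social Groups," *Proceedings of the ACM Symposium on Principles of Distributed Computing* (2017), arXiv:1705.03414.

Cramér, Harald, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Mathematische Zeitschrift*, XLI (1936), 405–14.

D'Archivio, Niccolò, and Robin Vacus, "On the Limits of Information Spread by Memory-less Agents," arXiv:2402.11553, 2024.

Denisov, Denis, and Neil Walton, "Regret Analysis of a Markov Policy Gradient Algorithm for Multi-arm Bandits," arXiv:2007.10229, 2020.

Ellison, Glenn, and Drew Fudenberg, "Rules of Thumb for Social Learning," *Journal of Political Economy*, CI (1993), 612–43.

Ellison, Glenn, and Drew Fudenberg, "Word-of-Mouth Communication and Social Learning," *Quarterly Journal of Economics*, CX (1995), 93–125.

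Fudenberg, Drew, and Christopher Harris, "Evolutionary Dynamics with Aggregate Shocks," *Journal of Economic Theory*, LVII (1992), 420–41.

Lamperti, John, "Criteria for the Recurrence or Transience of Stochastic Process. I," *Journal of Mathematical Analysis and Applications*, I (1960), 314–30.

Lehmann, Erich L., and Joseph P. Romano, *Testing Statistical Hypotheses*, third edition (New York: Springer, 2005).

Mertikopoulos, Panayotis, and Yannick Viossat, "Imitation Dynamics with Payoff Shocks," *International Journal of Game Theory*, XLV (2016), 291–320.

Oyarzun, Carlos, and Johannes Ruf, "Convergence in Models with Bounded Expected Relative Hazard Rates," *Journal of Economic Theory*, CLIV (2014), 229–44.

Schlag, Karl H., "Why Imitate, and If So, How? A Boundedly Rational Approach to Multi-armed Bandits," *Journal of Economic Theory*, LXXVIII (1998), 130–56.

Stein, Elias M., and Rami Shakarchi, *Complex Analysis* (Princeton, NJ: Princeton University Press, 2003).
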